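# How far is penalized least squares regression from MMSE estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gribonval proved that, in white Gaussian noise, the minimum mean square error (MMSE) estimator of any prior solves a penalized least squares problem, and asked about the converse. We extend his theorem to a quantitative correspondence in both directions. To every normalizable penalty, smooth or not, convex or not, we attach a canonical prior and a defect $\delta\ge0$. The penalties of his theorem have defect zero, and their canonical prior is the original one. For every normalizable penalty, the penalized least squares estimator has *exactly the same bias* as the MMSE estimator of the canonical prior, at each signal in the support of that prior. For convex penalties on $\mathbb R^n$, its mean square error is at most $11/8$ times the optimum, and exceeds the optimum by at most $2\sqrt{n\delta}+2\delta$. The order $\sqrt{n\delta}$ cannot be improved by any choice of prior. For nonconvex penalties, a factor $2$ holds if sub-Gaussian noise is allowed.

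## I. Introduction

A signal $X\in\mathbb R^n$, drawn from a prior $P$, is observed as $Y=X+B$. Unless stated otherwise, the noise $B\sim\mathcal N(0,\mathbf I)$ is independent of $X$. We write $\gamma$ for the density of $B$ and $p_P=\gamma\star P$ for the density of $Y$.

### A. Two families of estimators

The mean square error is minimized by the posterior mean
$$m_P(y)=\mathbb E(X\mid Y=y)=y+\nabla\log p_P(y).\tag{I.1}$$
Its error is denoted $\operatorname{mmse}(P)$. Since $m_P(Y)-X=B-\mathbb E(B\mid Y)$, this error is at most $n$, with no moment assumption on $P$.

Penalized least squares regression starts from a penalty $\phi$ and selects
$$\psi_\phi(y)\in\arg\min_x\ \tfrac12\|y-x\|^2+\phi(x).\tag{I.2}$$
Its *excess risk* under $P$ is
$$\mathcal E_\phi(P):=\mathbb E\|\psi_\phi(Y)-X\|^2-\operatorname{mmse}(P)=\mathbb E\|\psi_\phi(Y)-m_P(Y)\|^2.\tag{I.3}$$

### B. From priors to penalties

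Gribonval [1, Theorem II.2] showed that every prior has a penalty with $\psi_\phi=m_P$. This was extended to linear inverse problems [2] and to some non-Gaussian noise models [3], and related to Hamilton–Jacobi equations [4]. The dependence of the penalty on the noise level is studied in [5].

Sections IV and V of [1] raise two questions in the opposite direction. Given a penalty, is there a prior for which $\psi_\phi$ is the MMSE estimator, and how is it obtained from $\phi$? Failing that, for which priors is $\psi_\phi$ within a constant factor of the optimum?

Exact representation is a deconvolution problem, classical in the theory of generalized Bayes rules [6], [7]. It has no solution for the LASSO or for a box constraint. One can instead change the loss function [8], but we keep the squared error.

The closest approximate results concern admissibility. Following Chatterjee [9], Chen, Guntuboyina and Zhang [10] found, for each convex penalty, a prior on its domain under which $\psi_\phi$ is within a factor of about $1.65\times10^5$ of the optimum. For convex constraints, a factor of order $10^3$ is reported in [11]. These constructions are not designed to invert the correspondence of [1], and their bounds do not detect when $\psi_\phi$ is exactly or nearly a posterior mean.

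### C. From penalties to priors

We construct a map $\phi\mapsto P_\phi$ that inverts the correspondence of [1] and remains defined when exact representation fails. One identity between $\psi_\phi$ and $m_{P_\phi}$ always survives: their biases agree on the support of $P_\phi$. For convex penalties we bound the remaining discrepancy in two ways. One bound is a universal fraction of the MMSE. The other vanishes precisely in the situation of [1].

## II. Main results

A *penalty* is a proper, lower semicontinuous function $\phi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ that is bounded below. The minimizer in (I.2) then exists, and is unique for almost every $y$. We fix any Borel selection. The Moreau envelope of $\phi$ is
$$e_\phi(y)=\min_x\ \tfrac12\|y-x\|^2+\phi(x).$$

**Definition II.1.** A penalty is *normalizable* if $Z_\phi:=\int\exp(-e_\phi)<\infty$. Its *evidence* and its *defect* are then
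$$q_\phi=\frac{\exp(-e_\phi)}{Z_\phi},\qquad \delta(\phi)=\inf_P\ \mathrm{KL}(p_P\|q_\phi),\tag{II.1}$$
where KL is the Kullback–Leibler divergence and $P$ ranges over all probability measures on $\mathbb R^n$.

A penalty is normalizable if $\phi(x)\ge c\|x\|^r-C$ for some $c,r>0$. This covers all coercive convex penalties and all $\ell^r$ penalties with $r>0$.

The penalties of [1] are normalizable too. Indeed, $\Lambda_P:=\log p_P+\frac12\|\cdot\|^2$ is convex, with gradient $m_P$ and Hessian $\operatorname{Cov}(X\mid Y=y)$. Using the convex conjugate, set
$$\phi_P:=\Lambda_P^*-\tfrac12\|\cdot\|^2.\tag{II.2}$$
On the range of $m_P$ this is the penalty of [1]; see also [3], [4]. Biconjugation gives $e_{\phi_P}=-\log p_P$ and $\psi_{\phi_P}=m_P$. In particular $\phi_P\ge-\log p_P\ge0$ and $q_{\phi_P}=p_P$.

Fix a normalizable $\phi$. For a prior $P$, let
$$H_P(x):=\mathbb E\log\frac{p_P(x+B)}{q_\phi(x+B)}.$$

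**Lemma II.2.** *The infimum in (II.1) is attained by exactly one prior $P_\phi$, which we call the canonical prior. Moreover:*

1) *$H_{P_\phi}\ge\delta(\phi)$ on $\mathbb R^n$, with equality on the support of $P_\phi$;*
2) *every prior $P$ satisfies $\mathrm{KL}(p_P\|q_\phi)\ge\delta(\phi)+\mathrm{KL}(p_P\|p_{P_\phi})$;*
3) *if $P$ has compact support and each point of that support is a global minimizer of $H_P$, then $P=P_\phi$.*

The proof is in Appendix A. For an estimator $g$, write
$$\bar g(x)=\mathbb E\,g(x+B),\qquad A_g(x)=\mathbb E[g(x+B)B^T].$$
Thus $\bar g(x)-x$ is the bias of $g$ at $x$, and $A_g$ is the Jacobian of $\bar g$.

**Theorem II.3.** *Let $\phi$ be a normalizable penalty on $\mathbb R^n$. Put $\psi=\psi_\phi$, $m=m_{P_\phi}$ and $\delta=\delta(\phi)$.*

1) ***Exact case.*** *The estimator $\psi$ is the MMSE estimator of a prior $P$ if and only if $\delta=0$ and $P=P_\phi$. In particular $P_{\phi_P}=P$ for every prior $P$. If $\delta>0$, the support of $P_\phi$ has Lebesgue measure zero, and is discrete when $n=1$.*

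2) ***Equal biases.*** *For every $x$ in the support of $P_\phi$,*
$$\bar\psi(x)=\bar m(x),\qquad 0\preceq A_\psi(x)\preceq A_m(x).\tag{II.3}$$

3) ***Universal bound.*** *If $\psi$ is $L$-Lipschitz, then $\mathcal E_\phi(P_\phi)\le\frac{3L}8\operatorname{mmse}(P_\phi)$. In particular, if $\phi$ is convex and $X\sim P_\phi$,*
$$\mathbb E\|\psi(Y)-X\|^2\le\tfrac{11}8\operatorname{mmse}(P_\phi).\tag{II.4}$$

4) ***Bound by the defect.*** *If $\phi$ is convex, then*
$$\mathcal E_\phi(P_\phi)\le2\sqrt{n\delta}+2\delta.\tag{II.5}$$

5) ***Reverse bound.*** *If $\phi$ is $\mu$-strongly convex with $\mu>0$, then every prior $P$ satisfies*
$$\mathcal E_\phi(P)\ge\frac{2\mu}{1+\mu}\Big[\delta+\mathrm{KL}(p_P\|p_{P_\phi})\Big].\tag{II.6}$$

The proof is in Appendix B. Items 4 and 5 immediately give a high-dimensional version of the criterion $\delta=0$.

**Corollary II.4.** *Fix $\mu>0$, and let $\phi_n$ be a $\mu$-strongly convex penalty on $\mathbb R^n$ for each $n$. There are priors $P_n$ with $\mathcal E_{\phi_n}(P_n)=o(n)$ if and only if $\delta(\phi_n)=o(n)$. In that case the canonical priors have this property.*

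*Remark II.1.* Item 2 needs neither convexity of $\phi$ nor continuity of $\psi$. It says that, under the canonical prior,
$$\psi(Y)=\mathbb E(X\mid Y)+\xi,\qquad \mathbb E(\xi\mid X)=0.$$

*Remark II.2.* Item 4 makes the theorem of [1] stable under perturbation of the penalty. If $\phi$ is convex and $\phi_P-\eta\le\phi\le\phi_P+\eta$, then $|e_\phi+\log p_P|\le\eta$, so $\delta(\phi)\le2\eta$. A perturbation of size $o(n)$ may destroy smoothness, but it leaves the estimator optimal up to $o(1)$ per coordinate under its canonical prior.

For nonconvex penalties, $\psi_\phi$ may be discontinuous and item 3 need not apply. A universal bound still holds if the noise may depend on the signal.

**Theorem II.5.** *For every normalizable penalty $\phi$ there are random vectors $X$ and $N$ such that, with $Y=X+N$:*

1) *$Y$ has density $q_\phi$;*
2) *almost surely, $\mathbb E(e^{\langle t,N\rangle}\mid X)\le e^{\|t\|^2/2}$ for all $t\in\mathbb R^n$;*
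3) *the law of $X$ given $Y=y$ is the posterior that the law of $X$ would have under standard Gaussian noise;*
4) *$\mathbb E\|\psi_\phi(Y)-X\|^2\le2\,\mathbb E\|\mathbb E(X\mid Y)-X\|^2$.*

*When $\delta(\phi)=0$, the construction returns the Gaussian model with prior $P_\phi$.*

The proof is in Appendix C.

## III. Worked examples

Suppose that $\phi(x)=\sum_j\phi_j(x_j)$. Then $q_\phi$ is a product, and the divergence from a product density is at least the sum of the marginal divergences, with equality for products. Hence $P_\phi=\bigotimes_jP_{\phi_j}$ and $\delta(\phi)=\sum_j\delta(\phi_j)$. For the first two examples it is therefore enough to take $n=1$.

### A. The LASSO

For $\phi(x)=\lambda|x|$ with $\lambda>0$, the envelope is the Huber function. It is not $C^2$, whereas every $\log p_P$ is smooth. So $\delta>0$ and $P_\phi$ is discrete. By uniqueness, $P_\phi$ is symmetric.

Its support is also unbounded. Otherwise $\Lambda_{P_\phi}$ would grow at most linearly, and
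$$\log(p_{P_\phi}/q_\phi)(y)=\Lambda_{P_\phi}(y)-\tfrac12(|y|-\lambda)_+^2+\log Z_\phi$$
would force $H_{P_\phi}(x)\to-\infty$ as $|x|\to\infty$, contradicting Lemma II.2.

The canonical prior of the LASSO thus consists of infinitely many isolated atoms. At each atom, soft thresholding has the bias of the posterior mean. For every $\lambda$, its mean square error is within $1.39$ dB of the optimum.

### B. A box constraint

Let $\phi$ be zero on $[-\tau,\tau]$ and infinite elsewhere, with $0<\tau\le\frac12$, so that $\psi$ clips $y$ to this interval. We show that $P_\phi$ is uniform on $\{-a,a\}$, where $a\in(\tau,1)$ solves
$$\mathbb E\big[a\tanh(a(a+B))\big]=\mathbb E\,\psi(a+B).\tag{III.1}$$

The uniform prior $P$ on $\{-a,a\}$ has $m_P(y)=a\tanh(ay)$. Put $k=m_P-\psi$, an odd function. For $a=\tau$, it is negative on $(0,\infty)$, so $\bar k(a)<0$. For $a=1$, comparison with the estimator $y/2$ gives $\mathbb E\tanh(1+B)=1-\operatorname{mmse}(P)\ge\frac12$, so $\bar k(a)>0$. Thus (III.1) has a solution in $(\tau,1)$.

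For such an $a$, the function $k$ is negative on $(0,\tau]$ and then increases to $a-\tau>0$. It therefore changes sign once on $(0,\infty)$. We have
$$H_P'(x)=\bar k(x)=2e^{-x^2/2}\int_0^\infty k(y)\sinh(xy)\gamma(y)\,dy,\qquad H_P'(a)=0.$$
The ratio $\sinh(xy)/\sinh(ay)$ increases in $y$ when $x>a$, and decreases when $0<x<a$. Hence $H_P'(x)$ has the sign of $x-a$ for $x>0$. The even function $H_P$ is minimal at $\pm a$, and Lemma II.2 gives $P=P_\phi$.

The atoms lie outside the box, and for small $\tau$ no prior inside the box could satisfy (II.4). Indeed, as $\tau\to0$, the risk of $\psi$ at $x\in[-\tau,\tau]$ is $\tau^2+x^2+o(\tau^2)$, uniformly in $x$. Since $\operatorname{mmse}(P)\le\mathbb EX^2\le\tau^2$, every prior on the box loses a factor of at least $2-o(1)$. This factor $2$ obstruction is due to [10].

### C. The square root is necessary

**Proposition III.1.** *There is $k_0$ such that, for all $k\ge k_0$ and all $n$, some $\frac13$-strongly convex penalty on $\mathbb R^n$ satisfies*
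$$0<\delta(\phi)\le\frac n{32k^4},\qquad \inf_P\mathcal E_\phi(P)\ge\tfrac16\sqrt{n\,\delta(\phi)}.$$

The penalty is a rapidly oscillating perturbation of a quadratic. The proof is in Appendix D.

## IV. Discussion

**Origin of the tools.** Lemma II.2 is an information projection in the sense of Csiszár [12]. The same objective is used in variational inference with Gaussian mixtures [13]. The analyticity argument for the support follows Smith's work on channel capacity [14], and the criterion $\delta=0$ restates the classical deconvolution condition. Theorem II.5 reverses the divergence and uses the optimality condition for maximum likelihood mixtures [15]. The main contributions here are the comparison (II.3) and the risk bounds drawn from it.

**The direction of the inequalities.** As in Brown [6], $\mathcal E_\phi(P)$ is the Fisher information of $p_P$ relative to $q_\phi$. A logarithmic Sobolev inequality bounds entropy by Fisher information, and this gives (II.6). The bound (II.5) goes the other way. Its proof combines (II.3) with a change of variables of the kind used in transport proofs of functional inequalities [16].

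**Comparison with admissibility.** For a finite, coercive, convex penalty, (II.4) replaces the constant of [10] by $11/8$. For constrained problems the statements differ, because [9]–[11] require the signal to obey the constraint.

With unrestricted priors, a factor $2$ alone is elementary. If $0$ minimizes a convex $\phi$, firm nonexpansiveness gives $\|\psi(y)-y/2\|\le\|y\|/2$, so the prior $\mathcal N(0,\mathbf I)$ achieves it. That prior depends only on a minimizer of $\phi$. The canonical prior has the smaller constant, matches the bias exactly, and recovers the true prior whenever there is one.

**Inverse problems.** If $y=\mathbf Ax+b$ with $\mathbf A$ injective, the substitution $z=(\mathbf A^T\mathbf A)^{1/2}x$ reduces the problem to denoising. For coercive convex penalties, the bias identity and the bounds (II.4) and (II.5) therefore carry over, with errors measured by $\|\mathbf A(\hat x-x)\|^2$.

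## V. Conclusion and perspectives

The identity between MMSE estimation and penalized least squares in [1] is the zero-defect case of a relation that holds for all normalizable penalties. Each such penalty determines a prior on whose support the two estimators have the same bias. For convex penalties, the defect bounds the excess risk with the optimal exponent.

Several questions remain. We do not claim that the constants $11/8$ and $2$ are optimal. We do not know whether the dependence on $L$ in Theorem II.3 can be removed for the canonical prior. Finally, penalties that are not normalizable, such as $\ell^0$, would call for a version of the construction with improper priors.

## Appendix

We omit the subscript $\phi$ from $e,q,Z,\psi$, and put $u(y)=y-\psi(y)$. The function
$$f(y):=\tfrac12\|y\|^2-e(y)=\sup_x\ \langle x,y\rangle-\tfrac12\|x\|^2-\phi(x)$$
is convex, and $\psi(y)\in\partial f(y)$. Hence $\nabla f=\psi$ and $\nabla e=u$ almost everywhere. Using $\psi(y)$ as a competitor at the point $y+t$ gives
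$$e(y+t)\le e(y)+\langle u(y),t\rangle+\tfrac12\|t\|^2.\tag{A.1}$$

Both $|f|$ and $|\Lambda_P|$ are $O(1+\|y\|^2)$. For $f$, this holds because $\phi$ is proper and bounded below. For $\Lambda_P$, it follows from $c\,e^{-(\|y\|+r)^2/2}\le p_P(y)\le1$, valid for suitable $c,r>0$. By convexity, $\psi$ and $m_P$ grow at most linearly. Consequently
$$h_P:=\log(p_P/q)=\Lambda_P-f+\log Z$$
is locally Lipschitz with at most quadratic growth. Its Gaussian convolution $H_P$ is real analytic, and
$$\nabla H_P=\bar m_P-\bar\psi,\qquad\nabla^2H_P=A_{m_P}-A_\psi.\tag{A.2}$$

### A. Proof of Lemma II.2

Write $D(P)=\mathrm{KL}(p_P\|q)$ and $F(t)=t\log t-t+1\ge0$.

*Existence and uniqueness.* The value of $D$ at a point mass is finite. Let $(P_k)$ be a minimizing sequence. The inequality
$$p_P(S)\log\frac1{q(S)}\le D(P)+\log2,$$
valid for Borel sets $S$, shows that the laws $p_{P_k}$ are tight. So are the $P_k$, because
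$$\mathbb P(\|X\|>2r)\,\mathbb P(\|B\|\le r)\le\mathbb P(\|Y\|>r).$$
Along a weakly convergent subsequence of $(P_k)$, the densities $p_{P_k}$ converge pointwise. Fatou's lemma applied to $D(P)=\int qF(p_P/q)$ shows that the limit is a minimizer. Strict convexity of $F$ determines $p_P$. This determines $P$, since the Fourier transform of $\gamma$ has no zeros.

*Item 1.* Let $p=p_{P_\phi}$ and $H=H_{P_\phi}$. Fix $x$, and set $\gamma_x=\gamma(\cdot-x)$ and $p_\epsilon=(1-\epsilon)p+\epsilon\gamma_x$. Minimality gives
$$\delta\le\mathrm{KL}(p_\epsilon\|q)=\mathrm{KL}(p_\epsilon\|p)+(1-\epsilon)\delta+\epsilon H(x).$$
With $r=\gamma_x/p$, convexity gives $0\le F(1+\epsilon(r-1))/\epsilon\le F(r)$. The middle expression tends to zero pointwise as $\epsilon\to0$, and $\int pF(r)=\mathrm{KL}(\gamma_x\|p)<\infty$. By dominated convergence, $\mathrm{KL}(p_\epsilon\|p)=o(\epsilon)$. Thus $H(x)\ge\delta$.

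Since $\delta<\infty$, we have $h_{P_\phi}\in L^1(p)$, and Fubini's theorem gives $\int H\,dP_\phi=\delta$. By continuity, $H=\delta$ on the support of $P_\phi$.

*Items 2 and 3.* Let $Q$ be a prior with $H_Q\ge c$, and let $D(P)<\infty$. The positive part of
$$h_Q=\log(p_P/q)+\log(p_Q/p_P)$$
is $p_P$-integrable. Hence $\int p_Ph_Q=\int H_Q\,dP\ge c$, that is,
$$D(P)\ge c+\mathrm{KL}(p_P\|p_Q).$$
Taking $Q=P_\phi$ proves item 2. If $Q$ is as in item 3, we may take $c=\min H_Q=D(Q)$, so $Q$ minimizes $D$. ∎

### B. Proof of Theorem II.3

For a random vector $V$, write $\operatorname{Var}V=\mathbb E\|V-\mathbb EV\|^2$. We first bound the nonlinear part of the variance of $\psi$.

**Lemma A.1.** *If $\psi$ is the $L$-Lipschitz gradient of a convex function, then for every $x$,*
$$\operatorname{Var}\psi(x+B)-\|A_\psi(x)\|_F^2\le\tfrac{3L}8\operatorname{tr}A_\psi(x).$$

*Proof.* The Jacobian $J(b)$ of $b\mapsto\psi(x+b)$ is almost everywhere symmetric, with $0\preceq J\preceq L\mathbf I$. Gaussian integration by parts gives $\mathbb EJ(B)=A_\psi(x)$.

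Let $w_k$ be the squared $L^2(\gamma)$ Frobenius norm of the component of degree $k$ in the Hermite expansion of $J$, and let $w=\sum_{k\ge2}w_k$. Differentiation lowers the degree of a Hermite component from $k+1$ to $k$, and multiplies its squared norm by $k+1$. Therefore
$$\operatorname{Var}\psi(x+B)=\sum_{k\ge0}\frac{w_k}{k+1},\qquad w_0=\|A_\psi(x)\|_F^2.$$
Also,
$$w_0+w_1+w=\mathbb E\operatorname{tr}J(B)^2\le L\operatorname{tr}A_\psi(x).$$

Let $B'=-\frac13B+\frac{\sqrt8}3B''$, where $B''$ is an independent copy of $B$. A product of two positive semidefinite matrices has nonnegative trace, so Mehler's formula gives
$$0\le\mathbb E\operatorname{tr}[J(B)J(B')]=\sum_{k\ge0}\left(-\tfrac13\right)^kw_k\le w_0-\frac{w_1}3+\frac w9.$$
Thus $w_1\le3w_0+w/3$. It follows that
$$\operatorname{Var}\psi(x+B)-w_0\le\frac{w_1}2+\frac w3\le\frac{3w_1}8+\frac18\Big(3w_0+\frac w3\Big)+\frac w3=\frac38(w_0+w_1+w).\qquad∎$$

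We now prove the theorem. Write $p=p_{P_\phi}$, $h=h_{P_\phi}$, $H=H_{P_\phi}$, $M=\operatorname{mmse}(P_\phi)$ and $\mathcal E=\mathcal E_\phi(P_\phi)$. In items 3 and 4, $X\sim P_\phi$.

*Item 1.* We have $\nabla h_P=m_P-\psi$ almost everywhere. So $\psi=m_P$ almost everywhere if and only if $h_P$ is constant, which means $p_P=q$. In that case $f$ is smooth and $\psi=m_P$ everywhere. By Lemma II.2, $p_P=q$ is equivalent to $\delta=0$ and $P=P_\phi$. This applies to $\phi_P$, whose evidence is $p_P$.

Suppose that $H\equiv\delta$. Then $(h-\delta)\star\gamma=0$. Gaussian convolution is injective on tempered distributions, so $p=e^\delta q$, and hence $\delta=0$. Therefore, when $\delta>0$, the support of $P_\phi$ lies in the zero set of the nonzero analytic function $H-\delta$. Such a set has measure zero, and is discrete when $n=1$.

*Item 2.* Each point $x$ of the support minimizes $H$. Hence $\nabla H(x)=0$ and $\nabla^2H(x)\succeq0$, and we apply (A.2). Moreover $A_\psi=\nabla^2(f\star\gamma)\succeq0$, since $f$ is convex.

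*Item 3.* First,
$$\int\operatorname{tr}A_m\,dP_\phi=\mathbb E\langle m(Y)-X,B\rangle=\mathbb E\langle B-\mathbb E(B\mid Y),B\rangle=M.\tag{A.3}$$
Fix $x$ in the support. Bessel's inequality and (II.3) give
$$\operatorname{Var}m(x+B)\ge\|A_m(x)\|_F^2\ge\|A_\psi(x)\|_F^2,$$
where the second step uses $\operatorname{tr}[(A_m-A_\psi)(A_m+A_\psi)]\ge0$. The two biases agree at $x$, so Lemma A.1 yields
$$\begin{aligned}\mathbb E\|\psi(x+B)-x\|^2-\mathbb E\|m(x+B)-x\|^2&=\operatorname{Var}\psi(x+B)-\operatorname{Var}m(x+B)\\&\le\tfrac{3L}8\operatorname{tr}A_\psi(x)\le\tfrac{3L}8\operatorname{tr}A_m(x).\end{aligned}$$
Integrating and using (A.3) gives $\mathcal E\le3LM/8$. For convex $\phi$, one may take $L=1$.

*Item 4.* Here $e$ is convex and $u=\nabla e$ is $1$-Lipschitz. Its Jacobian $K$ satisfies $0\preceq K\preceq\mathbf I$ almost everywhere. By item 3, $u(Y)=B-(\psi(Y)-X)$ is square integrable. Put
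$$U=\mathbb E\|u(Y)\|^2,\qquad d=\mathbb E\operatorname{tr}K(Y)=\mathbb E\langle u(Y),B\rangle,$$
the last equality being Gaussian integration by parts given $X$.

We have $d=n-\int\operatorname{tr}A_\psi\,dP_\phi$. So (II.3) and (A.3) give $n-M\le d\le n$. Since $M+\mathcal E=\mathbb E\|B-u(Y)\|^2=n-2d+U$, we obtain
$$U\ge d+\mathcal E.\tag{A.4}$$

For $0\le s<1$, the map $T(y)=y-su(y)$ is a bi-Lipschitz bijection of $\mathbb R^n$. Changing variables gives
$$1=\int q(T(y))\det(\mathbf I-sK(y))\,dy=\mathbb E\,\frac{q(T(Y))\det(\mathbf I-sK(Y))}{p(Y)}.$$
By Jensen's inequality,
$$\delta\ge\mathbb E[e(Y)-e(T(Y))]+\mathbb E\log\det(\mathbf I-sK(Y)).$$
By (A.1) and convexity, $e(y)-e(T(y))$ lies between $(s-s^2/2)\|u(y)\|^2$ and $s\|u(y)\|^2$, so it is integrable. By concavity, $\log(1-s\kappa)\ge\kappa\log(1-s)$ for $\kappa\in[0,1]$. Setting $t=(1-s)^2$ and using (A.4), we find
$$2\delta\ge(1-t)U+d\log t\ge(1-t)\mathcal E+d\,(1-t+\log t).$$
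The last bracket is nonpositive, so we may replace $d$ by $n$. With $\epsilon=\mathcal E/n$ and $t=1/(1+\epsilon)$, this becomes
$$\epsilon-\log(1+\epsilon)\le2\delta/n.$$

Let $z=2\sqrt{\delta/n}$. The left side increases with $\epsilon$. At $\epsilon=z+z^2/2$ it is at least $z^2/2=2\delta/n$, because $1+z+z^2/2\le e^z$. Hence $\epsilon\le z+z^2/2$, which is (II.5).

*Item 5.* Now $\psi$ is $(1+\mu)^{-1}$-Lipschitz, so $e$ is $\alpha$-strongly convex with $\alpha=\mu/(1+\mu)$. We use the Bakry–Émery inequality [16], [17]: if $-\log q$ is $\alpha$-strongly convex, every smooth positive probability density $\rho$ satisfies
$$2\alpha\,\mathrm{KL}(\rho\|q)\le\int\|\nabla\log(\rho/q)\|^2\rho.$$
For $\rho=p_P$ the right side equals $\mathcal E_\phi(P)$. Item 2 of Lemma II.2 completes the proof. ∎

### C. Proof of Theorem II.5

*Construction.* Over finite nonnegative measures $Q$, with total mass $|Q|$, minimize
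$$G(Q)=\int\Big(q\log\frac q{p_Q}-q+p_Q\Big),\qquad p_Q=\gamma\star Q.$$
The infimum is finite, since (A.1) and Jensen's inequality give $\gamma\star q\ge e^{-n/2}q$. Also $G(Q)\ge|Q|-1-\log|Q|$, so a minimizing sequence has bounded mass.

Along a vaguely convergent subsequence, the densities $p_Q$ converge pointwise. The integrand of $G$ is nonnegative, so Fatou's lemma gives a minimizer $Q$, which is nonzero because $G(Q)<\infty$. Optimality with respect to scaling gives $|Q|=1$. Write $p=p_Q$.

Adding mass $\epsilon$ at $x$ cannot decrease $G$, so $\int q\log(1+\epsilon\gamma_x/p)\le\epsilon$. Divide by $\epsilon$ and use monotone convergence:
$$\int\frac{q(y)}{p(y)}\gamma(y-x)\,dy\le1\qquad\text{for all }x.\tag{A.5}$$
The left side has $Q$-integral one, so equality holds $Q$-almost everywhere.

Give $(X,Y)$ the law
$$\gamma(y-x)\frac{q(y)}{p(y)}\,Q(dx)\,dy,$$
and put $N=Y-X$. The marginals are $Q$ and $q$, and items 1 and 3 follow. Item 2 is (A.5) at the point $x+t$, because
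$$\gamma(y-x)\,e^{\langle t,y-x\rangle-\|t\|^2/2}=\gamma(y-x-t).$$
If $\delta=0$, the minimum of $G$ is zero. Then $p=q$, and the model is the Gaussian one.

*Risk bound.* Let $b(y)=y-m_Q(y)$, $V(y)=\operatorname{tr}\operatorname{Cov}(X\mid Y=y)$ and $M=\mathbb EV(Y)$. Expanding item 2 at $t=0$ gives
$$\mathbb E\|b(Y)\|^2+M=\mathbb E\|N\|^2\le n.$$
By (A.1), $q(y+t)\ge q(y)e^{-\langle u(y),t\rangle-\|t\|^2/2}$. Integrating in $y$ gives $\mathbb Ee^{-\langle u(Y),t\rangle}\le e^{\|t\|^2/2}$, and so $\mathbb E\|u(Y)\|^2\le n$.

The vector field $qb$ is locally Lipschitz and integrable. Its divergence $q\,(n-V-\langle u,b\rangle)$ is also integrable, and therefore has integral zero. Thus $\mathbb E\langle u(Y),b(Y)\rangle=n-M$, and
$$\mathbb E\|\psi(Y)-m_Q(Y)\|^2=\mathbb E\|u(Y)-b(Y)\|^2\le n-2(n-M)+(n-M)=M.$$
Adding $M=\mathbb E\|m_Q(Y)-X\|^2$ proves item 4. ∎

### D. Proof of Proposition III.1

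For $k\ge1$, let
$$e(y)=\sum_{j=1}^n\Big(\frac{y_j^2}4+\frac{\cos ky_j}{4k^2}\Big).$$
The Hessian of $f=\frac12\|\cdot\|^2-e$ lies between $\frac14\mathbf I$ and $\frac34\mathbf I$. Hence $\phi=f^*-\frac12\|\cdot\|^2$ is $\frac13$-strongly convex, and its envelope is $e$.

*The defect.* Take the prior $\mathcal N(0,\mathbf I)$. Each coordinate contributes $\log\mathbb Ee^{-(W-\mathbb EW)}$ to $\mathrm{KL}(p_P\|q)$, where $W=\cos(kY_1)/(4k^2)$. This variable lies in an interval of length $1/(2k^2)$. Hoeffding's lemma gives $\delta\le n/(32k^4)$.

*The excess risk.* Let $P$ be any prior. We may assume $\mathcal E_\phi(P)\le n$, since otherwise the lower bound below holds trivially. Put $g(y)=(\sin ky_j)_j$. Then
$$u(Y)=\frac Y2-\frac{g(Y)}{4k},\qquad\psi(Y)-m_P(Y)=\mathbb E(B\mid Y)-u(Y).$$
These identities give $\mathbb E\|u(Y)\|^2\le4n$, then $\mathbb E\|Y\|^2\le25n$, and then $\sum_j\mathbb E|X_j|\le5n$. Gaussian integration by parts yields
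$$\mathbb E\langle\psi(Y)-m_P(Y),g(Y)\rangle=\sum_j\mathbb E\Big[k\cos kY_j-\tfrac12Y_j\sin kY_j+\frac{\sin^2kY_j}{4k}\Big].$$
By independence of $X$ and $B$,
$$|\mathbb Ee^{\mathrm ikY_j}|\le e^{-k^2/2},\qquad|\mathbb EY_je^{\mathrm ikY_j}|\le(\mathbb E|X_j|+k)e^{-k^2/2},\qquad|\mathbb E\sin^2kY_j-\tfrac12|\le e^{-2k^2}.$$
As $k\to\infty$, uniformly in $n$ and $P$, the expected inner product is therefore $(1+o(1))\,n/(8k)$, while $\mathbb E\|g(Y)\|^2=(1+o(1))\,n/2$. The Cauchy–Schwarz inequality gives
$$\mathcal E_\phi(P)\ge(1-o(1))\frac n{32k^2}\ge(1-o(1))\sqrt{\frac{n\delta}{32}}.$$
Since $\sqrt{32}<6$, the stated bound holds for large $k$. The first inequality also shows that no prior has zero excess risk, so $\delta>0$ by Theorem II.3. ∎
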